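# Fully minimized Petz and sandwiched Rényi mutual information: Multipartite additivity thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fully minimized Rényi mutual information of a finite-dimensional $m$-partite state is its smallest Rényi divergence from a product state. For $m=2$, Burri proved additivity for $\alpha\in[1/2,2]$ in the Petz case and for $\alpha\in[2/3,\infty]$ in the sandwiched case. We prove that, for every $m\ge2$, the Petz quantity is additive for all $\alpha\ge1/2$, although the minimization is not convex for $\alpha<1-1/m$. We also prove that the sandwiched quantity is additive for all $\alpha\ge m/(m+1)$. For $m\ge3$, both quantities fail to be additive at every smaller order. For $\alpha<1/2$, the Petz quantity of a tensor product is still at least $1/(2(1-\alpha))$ times the sum over the factors, and this is the best constant that does not depend on $m$. The main ingredient is a multiplicativity theorem for multilinear forms defined by positive operators on Schatten classes with finite exponents $p_i\ge2$.

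## I. Introduction

### A. Motivation and background

Error exponents in information theory are often given by a regularized divergence from a set of uncorrelated states. Additivity turns such an expression into a single-letter formula. We study additivity for the set of product states, which is not convex.

*Two parties.* The classical doubly minimized Rényi mutual information was introduced in [1, 2], and it is additive at every order [2]. Its quantum versions are the doubly minimized Petz Rényi mutual information (PRMI) and sandwiched Rényi mutual information (SRMI). The regularized SRMI determines a strong converse exponent for decoupling [3]. Cheng and Gao [4] proved that the SRMI is additive for $\alpha>1$. Burri [5] proved additivity of the PRMI for $\alpha\in[\frac12,2]$ and of the SRMI for $\alpha\in[\frac23,\infty]$. The recent survey [6] records the same ranges.

*Many parties.* For a state $\rho$ on $A_1\cdots A_m$, let
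$$
I_\alpha(\rho):=\inf_{\sigma_1,\dots,\sigma_m}D_\alpha(\rho\|\sigma_1\otimes\dots\otimes\sigma_m),\qquad
\widetilde I_\alpha(\rho):=\inf_{\sigma_1,\dots,\sigma_m}\widetilde D_\alpha(\rho\|\sigma_1\otimes\dots\otimes\sigma_m),
$$
where $D_\alpha$ and $\widetilde D_\alpha$ are the Petz and sandwiched divergences. We call these the *fully minimized* PRMI and SRMI. At $\alpha=1$ both equal the total correlation. The proofs in [5] rely on convexity, which becomes scarce as $m$ grows. The Petz minimization, for example, is not convex for $\alpha<1-1/m$. One might therefore expect both additivity thresholds to approach $1$. This turns out to be true for the SRMI and false for the PRMI.

### B. Overview of results

*Additivity thresholds.* Theorem 3 states that, for every $m\ge3$,
$$
I_\alpha\text{ is additive}\iff\alpha\ge\tfrac12,\qquad\quad
\widetilde I_\alpha\text{ is additive}\iff\alpha\ge\tfrac m{m+1}.
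$$
The implications from right to left also hold for $m=2$, so they contain the additivity theorems of [5]. We prove the converses only for $m\ge3$. The positive results are special cases of Theorem 2, which concerns $\alpha$-$z$ divergences and reaches non-convex cases already for two parties.

*Below the thresholds.* Theorem 4 shows that, for all $m\ge2$ and $\alpha\in[0,\frac12]$,
$$
I_\alpha(\rho_1\otimes\dots\otimes\rho_n)\ge\frac1{2(1-\alpha)}\sum_{j=1}^nI_\alpha(\rho_j).
$$
No larger constant works for all $m$. Together with Theorem 3, this shows that regularization lowers the PRMI by at most a factor of two, at every order and in every finite dimension.

*Method.* The positive results for $\alpha<1$ rest on Theorem 1: for $M\ge0$ and $s_i\in(0,\frac12]$, the maximum of $\operatorname{tr}[M\bigotimes_i\sigma_i^{s_i}]$ over states is multiplicative in $M$. Its proof has three steps.

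1. A chain of Petz recovery operators gives an operator inequality whose constant is the regularized maximum.
2. This inequality reduces the $n$-copy problem to an entropy estimate on any subset of the copies.
3. Some subset of linear size is almost uncorrelated, after conditioning on a classical variable with few values.

*Related work.* Apart from [5], the closest work is by Guo, Yao and Zhou [7], who also report concurrent work of Nilsson. They prove that the maximal expectation over separable states is multiplicative on conjugate pairs $M\otimes\overline M$. This gives Theorem 1 for rank-one operators with all $s_i=\frac12$, and it gives the case $\alpha=0$ of Theorems 2 and 4. Their proof uses reflections to construct symmetric optimizers. Ours is different, does not use their theorem, and allows unequal exponents below $\frac12$, which we need for general $\alpha$. For $m=2$, Theorem 1 follows from the multiplicativity of $q\to p$ norms of completely positive maps with $q\ge p$ [8].

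Several ideas are borrowed. Step 3 is a variant of correlation rounding [9, 10] and uses the pretty good measurement [11]. For $\alpha>1$ we follow the fixed-point method of [12, 4, 5], and the minimax step in Theorem 2(b) follows [5]. Antisymmetric states as counterexamples go back to [13, 14], and repetition codes as a source of non-additivity to [15]. The comparison of divergences in Appendix D is the reverse Araki–Lieb–Thirring argument of [16].

*Outline.* Section II fixes notation and lists the standard tools. Section III states the results. Appendices A–D prove Theorems 1–4.

## II. Preliminaries

### A. Notation

All Hilbert spaces are finite-dimensional and logarithms are natural. The set of states on $A$ is $\mathcal S(A)$. Powers and logarithms of positive semidefinite operators are taken on the support, and $X\ll Y$ denotes inclusion of supports. We write $\|\cdot\|_p$ for the Schatten (quasi-)norm, $X\circ Y$ for the entrywise product, and $E_{ab}:=|a\rangle\langle b|$. The symbols $H$ and $I(\cdot:\cdot)$ denote von Neumann entropy and mutual information.

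In a tensor product of $m$-partite operators, party $i$ holds the $i$th subsystem of every factor. A function $f$ is *additive* if $f(\rho\otimes\rho')=f(\rho)+f(\rho')$ for all $m$-partite states $\rho,\rho'$ of all local dimensions.

### B. Divergences and fully minimized Rényi mutual information

For $\alpha\in[0,1)\cup(1,\infty)$ and $z>0$, the $\alpha$-$z$ divergence [17] is
$$
D_{\alpha,z}(\rho\|\sigma):=\frac1{\alpha-1}\log\operatorname{tr}\Big[\big(\rho^{\frac\alpha{2z}}\sigma^{\frac{1-\alpha}z}\rho^{\frac\alpha{2z}}\big)^z\Big].
$$
For $\alpha>1$ it is set to $\infty$ unless $\rho\ll\sigma$. We have $D_\alpha=D_{\alpha,1}$ and $\widetilde D_\alpha=D_{\alpha,\alpha}$, and $D_1$, $\widetilde D_1$, $\widetilde D_\infty$ are the usual limits. Let $I_{\alpha,z}(\rho)$ be the infimum of $D_{\alpha,z}(\rho\|\bigotimes_i\sigma_i)$ over $\sigma_i\in\mathcal S(A_i)$.

For $M\ge0$ on $A=A_1\cdots A_m$, a linear map $V:A\to C$, and positive exponents, define
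$$
h_{\mathbf s}(M):=\max_{\sigma_i\in\mathcal S(A_i)}\operatorname{tr}\Big[M\bigotimes_i\sigma_i^{s_i}\Big],\qquad
F_{s,z}(V):=\max_{\sigma_i\in\mathcal S(A_i)}\Big\|V\Big(\bigotimes_i\sigma_i^s\Big)V^\dagger\Big\|_z .
$$
We write $h_s$ if all $s_i=s$. Both functions are supermultiplicative, and $F_{s,z}(V)$ depends only on $V^\dagger V$. For $\alpha<1$,
$$
e^{-sI_{\alpha,z}(\rho)}=F_{s,z}(\rho^{\alpha/2z}),\qquad s=\frac{1-\alpha}z.\tag{2.1}
$$

### C. Standard tools

We use Hölder's inequality for Schatten (quasi-)norms, basic entropy inequalities, and the following results.

- **(T1) Variational formulas** [18]. Let $X\ge0$. For $1<p<\infty$, $\|X\|_p=\max_\mu\operatorname{tr}[\mu^{1-1/p}X]$ over states $\mu$. If $X\ne0$, the only maximizer is $X^p/\operatorname{tr}X^p$. For $0<p<1$, the same formula holds with an infimum over states $\mu>0$.
- **(T2) Interpolation** [19]. Let $\Gamma$ be an entire matrix-valued function, bounded on $0\le\operatorname{Re}\zeta\le\frac12$. If $\|\Gamma\|_\infty\le1$ on the left edge and $\|\Gamma\|_2\le1$ on the right edge, then $\|\Gamma(s)\|_{1/s}\le1$ for $s\in(0,\frac12]$.
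- **(T3) Ando's theorem** [20]. If $0<s\le1/j$, then $X_1^s\otimes\dots\otimes X_j^s$ is jointly operator concave in $X_1,\dots,X_j\ge0$.
- **(T4) Araki–Lieb–Thirring inequality** [21]. For $X,Y\ge0$, the function $p\mapsto\operatorname{tr}[(X^{1/2p}Y^{1/p}X^{1/2p})^p]$ is non-increasing on $(0,\infty)$. For $X,Y>0$ its limit at infinity is $\operatorname{tr}e^{\log X+\log Y}$.
- **(T5) Alicki–Fannes continuity** [22]. The conditional entropy $H(C|B)$ is uniformly continuous in trace norm, with a modulus depending only on $\dim C$.
- **(T6) Sion's theorem** [23]. If $f$ is continuous, concave in $x$ on a compact convex set, and convex in $y$ on a convex set, then $\sup_x\inf_yf=\inf_y\sup_xf$.

## III. Main results

### A. Multiplicativity and additivity

**Theorem 1 (Multiplicativity).** *Let $\mathbf s\in(0,\frac12]^m$. Let $M\ge0$ act on $K=K_1\cdots K_m$ and $N\ge0$ on $L=L_1\cdots L_m$. Then*
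$$
h_{\mathbf s}(M\otimes N)=h_{\mathbf s}(M)\,h_{\mathbf s}(N).\tag{3.1}
$$
*Moreover, all states $\sigma_{K_iL_i}$, with marginals $\sigma_{K_i}$, satisfy*
$$
\operatorname{tr}_L\Big[(1_K\otimes N)\bigotimes_i\sigma_{K_iL_i}^{s_i}\Big]\le h_{\mathbf s}(N)\bigotimes_i\sigma_{K_i}^{s_i}.\tag{3.2}
$$

*Proof.* See Appendix A.

**Theorem 2 (Additivity for $\alpha$-$z$ divergences).** *Let $m\ge2$. Then $I_{\alpha,z}$ is additive in each of the following cases.*

- *(a) $\alpha\in[0,1)$ and $\max\{1,2(1-\alpha)\}\le z\le2$.*
- *(b) $\alpha\in(0,1)$ and $m(1-\alpha)\le z<1$.*
- *(c) $\alpha\in(1,\infty)$ and $z>0$.*

*Proof.* See Appendix B.

*Remark 1 (Absence of convexity).* Let $\rho$ be the equal mixture of $|0\rangle^{\otimes m}$ and $|1\rangle^{\otimes m}$, and let $\alpha<1-1/m$. The trace in $D_{\alpha,z}$ equals $2^{-\alpha}$ if all $\sigma_i=E_{00}$, and also if all $\sigma_i=E_{11}$. At the midpoint it equals $2^{1-\alpha-m(1-\alpha)}<2^{-\alpha}$. So the minimization in (a) need not even be quasiconvex. Nevertheless, $I_{\alpha,2}$ is additive for all $m$ and all $\alpha\in[0,1)\cup(1,\infty)$.

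### B. The fully minimized PRMI and SRMI

**Theorem 3 (Additivity thresholds).** *Let $m\ge2$.*

- *(a) $I_\alpha$ is additive for $\alpha\in[\frac12,\infty)$, and $\widetilde I_\alpha$ is additive for $\alpha\in[\frac m{m+1},\infty]$.*
- *(b) If $m\ge3$ and $\alpha\in[0,\frac12)$, some $m$-partite state satisfies $I_\alpha(\rho\otimes\rho)<2I_\alpha(\rho)$.*
- *(c) If $m\ge3$ and $\alpha\in(0,\frac m{m+1})$, some $m$-partite state satisfies $\widetilde I_\alpha(\rho\otimes\rho)<2\widetilde I_\alpha(\rho)$.*

*Proof.* See Appendix C.

**Theorem 4 (Weak additivity).** *Let $m\ge2$ and let $\rho_1,\dots,\rho_n$ be $m$-partite states. Then*
$$
I_\alpha\Big(\bigotimes_j\rho_j\Big)\ge\frac1{2(1-\alpha)}\sum_jI_\alpha(\rho_j)\qquad\text{for }\alpha\in[0,\tfrac12],\tag{3.3}
$$
$$
\widetilde I_\alpha\Big(\bigotimes_j\rho_j\Big)\ge\frac\alpha{\min\{1,m(1-\alpha)\}}\sum_j\widetilde I_\alpha(\rho_j)\qquad\text{for }\alpha\in[\tfrac12,\tfrac m{m+1}].\tag{3.4}
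$$
*For each $\alpha\in[0,\frac12]$, the constant in (3.3) is the largest one valid for all $m$, even for two copies of a pure state.*

*Proof.* See Appendix D.

*Remark 2 (Scope).* We do not claim that the constants in Theorem 4 are optimal for fixed $m$, or that Theorem 2 lists every additive pair $(\alpha,z)$.

## Appendix A: Proof of Theorem 1

Fix $\mathbf s\in(0,\frac12]^m$ and write $h=h_{\mathbf s}$. By supermultiplicativity and Fekete's lemma,
$$
h^\infty(N):=\lim_nh(N^{\otimes n})^{1/n}=\sup_nh(N^{\otimes n})^{1/n}\le\|N\|_\infty .
$$
For $M\ge0$, the Cauchy–Schwarz inequality reads
$$
|\operatorname{tr}[MPQ]|^2\le\operatorname{tr}[MPP^\dagger]\,\operatorname{tr}[MQ^\dagger Q].\tag{A1}
$$
Applied to the polar decomposition of $X$, it gives $|\operatorname{tr}MX|^2\le\operatorname{tr}[M|X^\dagger|]\operatorname{tr}[M|X|]$. Hence arbitrary operators $X_i$ satisfy
$$
\Big|\operatorname{tr}\Big[M\bigotimes_iX_i\Big]\Big|\le h(M)\prod_i\|X_i\|_{1/s_i}.\tag{A2}
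$$

### 1. Lemmas for Theorem 1

Given $N\ge0$ and states $\sigma_{K_iL_i}$, put
$$
R:=\operatorname{tr}_L\Big[(1_K\otimes N)\bigotimes_i\sigma_{K_iL_i}^{s_i}\Big]\ge0,\qquad B:=\bigotimes_i\sigma_{K_i}^{s_i}.
$$

**Lemma 1 (Regularized operator inequality).** *$R\le h^\infty(N)\,B$.*

*Proof.* By continuity, we may assume that all states are positive definite. Consider one party and drop its index. Let $L^{(1)},\dots,L^{(n)}$ be copies of $L$, and define on $KL^{(1)}\cdots L^{(n)}$
$$
W_t(\zeta):=\sigma_{KL^{(t)}}^{\zeta}\sigma_K^{-\zeta},\qquad\Gamma(\zeta):=W_n(\zeta)\cdots W_1(\zeta)\,\sigma_K^\zeta .
$$
If $\operatorname{Re}\zeta=0$, then $\Gamma(\zeta)$ is unitary. If $\operatorname{Re}\zeta=\frac12$, then $\operatorname{tr}_{L^{(t)}}[W_t^\dagger W_t]=\sigma_K^{-\bar\zeta}\sigma_K\sigma_K^{-\zeta}=1_K$. Tracing out $L^{(n)},\dots,L^{(1)}$ in this order gives $\|\Gamma(\zeta)\|_2^2=\operatorname{tr}\sigma_K=1$. By (T2), $\|\Gamma(s)\|_{1/s}\le1$.

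A partial trace over $K$ is a sum of $\dim K$ compressions. So $X:=\operatorname{tr}_K[W_n(s)\cdots W_1(s)]$ satisfies
$$
\|X\|_{1/s}\le\dim K\cdot\|\sigma_K^{-s}\|_\infty ,
$$
a bound independent of $n$.

Construct such an $X_i$ for every party. In the product $\bigotimes_i(W_{i,n}\cdots W_{i,1})$, only the $t$th factor $\bigotimes_iW_{i,t}(s_i)$ acts on the $t$th copy of $L$. Contracting that factor with $N$ gives $RB^{-1}$. Therefore, by (A2),
$$
\|B^{-1/2}RB^{-1/2}\|_\infty^n\le\operatorname{tr}[(RB^{-1})^n]=\operatorname{tr}\Big[N^{\otimes n}\bigotimes_iX_i\Big]\le C\,h^\infty(N)^n,
$$
with $C$ independent of $n$. Take $n$th roots and let $n\to\infty$. ∎

**Lemma 2 (Entropy bound at a maximizer).** *Suppose that the states $\sigma_{K_iL_i}$ attain $v:=h(M\otimes N)>0$. Then, for all $Y_i>0$ on $K_i$,*
$$
\log v\le\log h^\infty(N)+\log\operatorname{tr}\Big[M\bigotimes_iY_i\Big]-\sum_i\Big(s_iH(\sigma_{K_i})+\operatorname{tr}[\sigma_{K_i}\log Y_i]\Big).
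$$

*Proof.* Write $\sigma_i=\sigma_{K_iL_i}$. Let $Z_i\ge0$ be the operator on $K_iL_i$ obtained by contracting $M\otimes N$ with $\sigma_j^{s_j}$ for all $j\ne i$. The state $\sigma_i$ maximizes $\operatorname{tr}[Z_i\sigma^{s_i}]$, so (T1) gives $Z_i=v\sigma_i^{1-s_i}$. Thus every operator $G$ on $K_i$ satisfies
$$
\operatorname{tr}\Big[(M\otimes N)\,G\bigotimes_j\sigma_j^{s_j}\Big]=v\operatorname{tr}[\sigma_{K_i}G].\tag{A3}
$$
Let $Y=\bigotimes_iY_i$ and
$$
\varphi(\zeta):=\operatorname{tr}\Big[(M\otimes N)\bigotimes_i\big(Y_i^\zeta\sigma_{K_i}^{-s_i\zeta}\sigma_i^{s_i}\big)\Big]=\operatorname{tr}[MY^\zeta B^{-\zeta}R].
$$
This function is entire and bounded on vertical strips. Since $\sigma_{K_i}^0\sigma_i^{s_i}=\sigma_i^{s_i}$, we have $\varphi(0)=v$, and (A3) gives
$$
\varphi'(0)=v\sum_i\big(\operatorname{tr}[\sigma_{K_i}\log Y_i]+s_iH(\sigma_{K_i})\big).
$$
On $\operatorname{Re}\zeta=0$, (A2) gives $|\varphi|\le v$. On $\operatorname{Re}\zeta=\frac12$, apply (A1) with $P=Y^\zeta B^{-\zeta}R^{1/2}$ and $Q=R^{1/2}$. Lemma 1 gives $PP^\dagger\le h^\infty(N)Y$, so $|\varphi|^2\le v\,h^\infty(N)\operatorname{tr}[MY]$. By the three-lines theorem,
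$$
|\varphi(t)|\le v\,\big(h^\infty(N)\operatorname{tr}[MY]/v\big)^t\qquad(0\le t\le\tfrac12).
$$
The two sides agree at $t=0$. Comparing their right derivatives proves the claim. ∎

The next lemma provides one measurement that detects correlations with many small systems at once.

**Lemma 3 (Simultaneous measurement).** *For $d\ge2$ and $\varepsilon>0$ there is $\eta=\eta(d,\varepsilon)>0$ with the following property. For every state $\omega$ on $KC_1\cdots C_r$ with $\dim C_j\le d$, there is a measurement on $K$ with at most $(\dim K)^2$ outcomes whose result $Z$ satisfies*
$$
\sum_jI(C_j:Z)\ge\eta\sum_j\big(I(C_j:K)-\varepsilon\big).
$$

*Proof.* We may assume $C_j=\mathbb C^d$ and $\omega_K>0$. Fix a finite informationally complete POVM $\{P_x\}$ on $\mathbb C^d$, and operators $Q_x$ such that $X=\sum_x\operatorname{tr}[P_xX]Q_x$ for all $X$. Measure $K$ with the POVM
$$
\Lambda_{x_1\dots x_r}:=\omega_K^{-1/2}\operatorname{tr}_{C_1\cdots C_r}\big[(P_{x_1}\otimes\dots\otimes P_{x_r})\,\omega\big]\,\omega_K^{-1/2},
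$$
and call the result $Z=(Z_1,\dots,Z_r)$.

Fix $j$, and let $Z'_j$ be the result of measuring $C_j$ with $\{P_x\}$. Put $\omega^x=\operatorname{tr}_{C_j}[P_x\omega_{KC_j}]$, $p_x=\operatorname{tr}\omega^x$ and $\Delta_x=\omega^x-p_x\omega_K$. The POVM of $Z_j$ is $\{\omega_K^{-1/2}\omega^x\omega_K^{-1/2}\}$. So $Z_j$ and $Z_j'$ both have law $p$, and
$$
\Pr[Z_j=Z'_j]-\sum_xp_x^2=\sum_x\|\omega_K^{-1/4}\Delta_x\omega_K^{-1/4}\|_2^2\ge\sum_x\|\Delta_x\|_1^2
$$
by Hölder's inequality. Data processing and Pinsker's inequality yield $I(C_j:Z)\ge2(\sum_x\|\Delta_x\|_1^2)^2$.

On the other hand, $\omega_{KC_j}-\omega_K\otimes\omega_{C_j}=\sum_x\Delta_x\otimes Q_x$. If $I(C_j:K)>\varepsilon$, then (T5) bounds the trace norm of this operator below in terms of $d$ and $\varepsilon$. In that case $I(C_j:Z)\ge\eta'$ for some $\eta'(d,\varepsilon)>0$. Since $I(C_j:K)\le2\log d$, the claimed inequality holds term by term with $\eta=\eta'/(2\log d)$.

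It remains to reduce the number of outcomes. Discard the zero elements of $\Lambda$, and consider all POVMs $\{w_{\mathbf x}\Lambda_{\mathbf x}\}$ with $w_{\mathbf x}\ge0$. The weights form a polytope defined by $(\dim K)^2$ real linear equations, and $\sum_jH(C_j|Z)$ is linear in them. Its minimum is attained at a vertex, which has at most $(\dim K)^2$ nonzero weights. ∎

**Lemma 4 (An almost uncorrelated subset of linear size).** *For all $m$, $d\ge2$ and $\varepsilon>0$ there is $\delta>0$ such that the following holds for all large $n$. Let each of $\sigma_1,\dots,\sigma_m$ be a state on $n$ sites of dimension at most $d$. Then there are a set $S$ of sites with $\delta n\le|S|\le n/2$ and convex decompositions of the marginals into states, $\sigma_{i,S}=\sum_{u\in\mathcal U_i}p_i(u)\sigma^u_{i,S}$, such that for every $i$*
$$
\log|\mathcal U_i|\le\varepsilon|S|,\qquad\sum_up_i(u)\sum_{j\in S}H(\sigma^u_{i,j})\le H(\sigma_{i,S})+\varepsilon|S|.\tag{A4}
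$$

*Proof.* Let $\eta=\eta(d,\frac\varepsilon{2m})$. Choose integers $T>4m\log d/(\eta\varepsilon)$ and $b\ge2+2\log d/\varepsilon$. For $n\ge2b^T$, put $k_t=b^{t-1}\lfloor n/(2b^T)\rfloor$ and $\delta=1/(4b^T)$. Then
$$
k_t\ge\delta n,\qquad\sum_{t\le T}k_t\le\frac n2,\qquad2\log d\sum_{t'<t}k_{t'}\le\varepsilon k_t.\tag{A5}
$$
We maintain a set $J$ of unmeasured sites and, for each $i$, a classical record $U_i$ of the measurements made on $\sigma_i$. Initially $J$ contains all sites and the records are empty. Entropies conditioned on $U_i$ refer to the $i$th state. The potential
$$
\Xi:=\sum_i\sum_{j\in J}H(j|U_i)
$$
always lies in $[0,mn\log d]$.

In round $t=1,\dots,T$, start with $S=\emptyset$. While $|S|<k_t$, add to $S$ any $j\in J\setminus S$ with $\sum_iI(j:S|U_i)\le\varepsilon$, if there is one.

*Case 1: the procedure gets stuck with $|S|<k_t$.* For each $i$ and each value of $U_i$, measure the sites in $S$ as in Lemma 3, with the sites in $J\setminus S$ as the systems $C_j$. Append the result to $U_i$, remove $S$ from $J$, and go to the next round. The number of values of $U_i$ grows by a factor of at most $d^{2k_t}$. At least $n/2$ sites remain, and each of them had $\sum_iI(j:S|U_i)>\varepsilon$. So $\Xi$ decreases by at least $\eta\cdot\frac n2\cdot\frac\varepsilon2$.

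*Case 2: $|S|$ reaches $k_t$.* Stop, and take the decompositions given by the records $U_i$. By the chain rule and the concavity of entropy,
$$
\sum_{j\in S}H(j|U_i)\le H(S|U_i)+\varepsilon k_t\le H(\sigma_{i,S})+\varepsilon k_t .
$$
Together with (A5), this gives (A4).

By the choice of $T$, Case 1 cannot occur in all $T$ rounds. ∎

### 2. Proof of Theorem 1

We first show that $h^\infty(M)=h(M)$ for all $M\ge0$. Assume $M\ne0$, put $c=h^\infty(M)$, and fix $\varepsilon>0$. For large $n$, apply Lemma 4 to maximizers $\sigma_i$ for $h(M^{\otimes n})$. Let $k=|S|$ and, for $\kappa>0$,
$$
\tau_i^u:=\bigotimes_{j\in S}\sigma^u_{i,j},\qquad Y_i:=\kappa1+\sum_{u\in\mathcal U_i}(\tau_i^u)^{s_i}.
$$
The logarithm is operator monotone, $Y_i\ge\kappa1+(\tau_i^u)^{s_i}$, and $\sigma^u_{i,S}\ll\tau_i^u$. With (A4), this gives
$$
-\operatorname{tr}[\sigma_{i,S}\log Y_i]\le-s_i\sum_up_i(u)\operatorname{tr}[\sigma^u_{i,S}\log\tau_i^u]\le s_iH(\sigma_{i,S})+\varepsilon k .
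$$
Each $\tau_i^u$ is a product over the copies, so
$$
\lim_{\kappa\to0}\operatorname{tr}\Big[M^{\otimes k}\bigotimes_iY_i\Big]\le h(M)^k\prod_i|\mathcal U_i|\le e^{m\varepsilon k}h(M)^k .
$$
Apply Lemma 2 with $K$ the copies in $S$ and $L$ the other copies. Since $h^\infty(M^{\otimes(n-k)})=c^{n-k}$, we obtain
$$
\log h(M^{\otimes n})\le(n-k)\log c+k\log h(M)+2m\varepsilon k .
$$
As $k\ge\delta n$ and $h(M^{\otimes n})\le c^n$,
$$
\log c-\log h(M)\le2m\varepsilon+\frac1\delta\Big(\log c-\frac1n\log h(M^{\otimes n})\Big).
$$
Here $\delta$ does not depend on $n$. Letting $n\to\infty$ and then $\varepsilon\to0$ gives $c\le h(M)$. Hence $h^\infty=h$.

Lemma 1 now becomes (3.2). Taking the trace of (3.2) against $M$ gives $h(M\otimes N)\le h(M)h(N)$, and (3.1) follows by supermultiplicativity. ∎

## Appendix B: Proof of Theorem 2

For (a) and (b), it suffices by (2.1) to show that $F_{s,z}$ is multiplicative, where $s=(1-\alpha)/z\le\frac12$.

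*Proof of (a).* If $z=1$, then $F_{s,1}(V)=h_s(V^\dagger V)$ and Theorem 1 applies. If $z\in(1,2]$, put $s_0=1-1/z\in(0,\frac12]$ and $|v\rangle=\sum_cV^\dagger|c\rangle\otimes|c\rangle$. Then $\operatorname{tr}[YVXV^\dagger]=\langle v|X\otimes Y^{\mathsf T}|v\rangle$, so (T1) gives
$$
F_{s,z}(V)=h_{(s,\dots,s,s_0)}(|v\rangle\langle v|).
$$
The map $V\mapsto|v\rangle$ respects tensor products. Apply Theorem 1 with $m+1$ parties. ∎

*Proof of (b).* The set $\mathcal Y=\{Y>0:\operatorname{tr}Y^{-z/(1-z)}\le1\}$ is convex. By (T1), $\|X\|_z=\inf_{Y\in\mathcal Y}\operatorname{tr}[YX]$ for $X\ge0$. Since $ms\le1$, (T3) shows that $\operatorname{tr}[YV(\bigotimes_i\sigma_i^s)V^\dagger]$ is jointly concave in the $\sigma_i$. It is linear in $Y$, so (T6) gives
$$
F_{s,z}(V)=\inf_{Y\in\mathcal Y}h_s(V^\dagger YV).
$$
For $V\otimes V'$, restrict this infimum to products $Y\otimes Y'$ and apply Theorem 1. This gives $F_{s,z}(V\otimes V')\le F_{s,z}(V)F_{s,z}(V')$, and the reverse inequality always holds. ∎

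*Proof of (c).* Now put $s=(\alpha-1)/z>0$ and $V=\rho^{\alpha/2z}$. The divergence is finite only if $\rho_{A_i}\ll\sigma_i$ for all $i$. It then depends only on the compressions $X_i$ of $\sigma_i^{-s}$ to $\operatorname{supp}\rho_{A_i}$, and Cauchy interlacing gives $\|X_i^{-1}\|_{1/s}\le1$. We may therefore assume $\rho_{A_i}>0$, and
$$
e^{sI_{\alpha,z}(\rho)}=\inf_{X_i>0}g(X),\qquad g(X):=\|VXV\|_z\prod_i\|X_i^{-1}\|_{1/s},\qquad X=\bigotimes_iX_i .
$$
Normalize so that $X_i=\sigma_i^{-s}\ge1$ with states $\sigma_i$. The marginals of $V^2$ are positive definite, so $g(X)\ge\operatorname{tr}[V^2X]/\dim A\ge C\max_i\|X_i\|_\infty$ for some $C>0$. Hence the infimum is attained.

Let $\omega$ be the state proportional to $(X^{1/2}V^2X^{1/2})^z$. Every other tuple has the form $X_i'=X_i^{1/2}e^{G_i}X_i^{1/2}$ with Hermitian $G_i$. With $G=\sum_iG_i$, the polar decomposition of $VX^{1/2}$ gives
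$$
\frac{g(X')}{g(X)}=\|\omega^{1/2z}e^G\omega^{1/2z}\|_z\prod_i\|\sigma_i^{s/2}e^{-G_i}\sigma_i^{s/2}\|_{1/s}.\tag{B1}
$$
For every state $\mu$, Hermitian $G$ and $p>0$,
$$
\|\mu^{1/2p}e^G\mu^{1/2p}\|_p\ge e^{\operatorname{tr}[\mu G]}.\tag{B2}
$$
For $\mu>0$ this follows from (T4) and the Peierls–Bogoliubov inequality $\operatorname{tr}e^{\log\mu+pG}\ge e^{p\operatorname{tr}[\mu G]}$. The general case follows by continuity. Both sides of (B2) are differentiable in $G$ and agree at $G=0$, so they agree to first order there.

Thus (B1) is at least $\exp\sum_i\operatorname{tr}[(\omega_{A_i}-\sigma_i)G_i]$, with equality to first order. It follows that $(\sigma_i)_i$ is a minimizer if and only if $\omega_{A_i}=\sigma_i$ for all $i$. This condition is preserved under tensor products, which proves additivity. ∎

## Appendix C: Proof of Theorem 3

### 1. Lemmas for Theorem 3(c)

**Lemma 5 (Reduction to a probability vector).** *Let $j\ge2$, $s\in(0,\frac12]$ and $V=\sum_x\langle x|^{\otimes j}\otimes T_x$, where the maps $T_x$ act on one further party. Then*
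$$
F_{s,z}(V)=\max_{p,\tau}\Big\|\sum_xp_x^{js}\,T_x\tau^sT_x^\dagger\Big\|_z,
$$
*where $p$ ranges over probability vectors and $\tau$ over states.*

*Proof.* With $T=\sum_x\langle x|\otimes T_x$,
$$
V(\sigma_1^s\otimes\dots\otimes\sigma_j^s\otimes\tau^s)V^\dagger=T\big((\sigma_1^s\circ\dots\circ\sigma_j^s)\otimes\tau^s\big)T^\dagger .
$$
Let $p^{(i)}$ be the diagonal of $\sigma_i$. The matrix $\sigma_1^s\circ\sigma_2^s$ is a compression of $\sigma_1^s\otimes\sigma_2^s$, so it is jointly concave by (T3). It is unchanged when both states are conjugated by the same diagonal sign matrix. Averaging over these signs gives $\sigma_1^s\circ\sigma_2^s\le\operatorname{diag}((p^{(1)}_xp^{(2)}_x)^s)$.

The Schur product theorem, the bound $(\sigma^s)_{xx}\le(\sigma_{xx})^s$ and the AM–GM inequality now give $\sigma_1^s\circ\dots\circ\sigma_j^s\le\operatorname{diag}(p_x^{js})$ for $p=\frac1j\sum_ip^{(i)}$. Equality holds if all $\sigma_i=\operatorname{diag}p$. ∎

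For the next lemma, let $s\in(0,1)$ and $z=1/(1+s)$. For a positive map $\Phi$ and $\omega>0$, define
$$
\nu(\Phi):=\max_\tau\|\Phi(\tau^s)\|_z,\qquad r_\pm(\omega):=\frac{\sinh(s\omega)\pm\sinh\omega}{\sinh((1+s)\omega)}.
$$
The dual of a linear map $\Theta$ is defined by $\operatorname{tr}[X\Theta(Y)]=\operatorname{tr}[\Theta^*(X)Y]$.

**Lemma 6 (Second variation).** *Let $\lambda>0$ be diagonal and $\Phi_0(Y)=\lambda^{1/2}Y\lambda^{1/2}$. On positive maps near $\Phi_0$, the function $\nu$ agrees with a smooth function of Hermiticity-preserving maps. Suppose that $\lambda_a=e^\omega$ and $\lambda_b=e^{-\omega}$ with $\omega>0$, and that a Hermiticity-preserving map $\Theta$ satisfies*
$$
\Theta(\lambda^s)=P,\qquad\Theta^*(\lambda^{-s})=rP,\qquad P=wE_{ab}+\bar wE_{ba},\quad r>0 .
$$
*Then the second derivative of that function at $\Phi_0$ in the direction $\Theta$ is $c(r,\omega)|w|^2$, where $c(r,\omega)$ has the sign of $r-r_+(\omega)$.*

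*Proof.* Optimizing over the scale of $Y$ shows that
$$
\nu(\Phi)=\max_{Y\ge0}\Psi(\Phi,Y),\qquad\Psi(\Phi,Y):=\tfrac1z\operatorname{tr}[\Phi(Y)^z]-s\operatorname{tr}[Y^{1/s}].
$$
For positive $\Phi$, the function $\Psi$ is concave in $Y$. For $\Phi=\Phi_0$, it is stationary at $Y=\lambda^s$. By the divided-difference formula for trace functions, the second derivative of $\Psi(\Phi_0+t\Theta,\lambda^s+ty)$ at $t=0$ is
$$
2\operatorname{tr}[\Theta^*(\lambda^{-s})y]-\sum_{e,f}\kappa_{ef}\big|\sqrt{\lambda_e\lambda_f}\,y_{ef}+\Theta(\lambda^s)_{ef}\big|^2-\sum_{e,f}\ell_{ef}|y_{ef}|^2,\tag{C1}
$$
where, with limits understood if $\lambda_e=\lambda_f$,
$$
\kappa_{ef}=\frac{\lambda_f^{-s}-\lambda_e^{-s}}{\lambda_e^{1+s}-\lambda_f^{1+s}}>0,\qquad\ell_{ef}=\frac{\lambda_e^{1-s}-\lambda_f^{1-s}}{\lambda_e^s-\lambda_f^s}>0 .
$$
In particular, the Hessian in $Y$ is negative definite. The implicit function theorem gives a stationary point depending smoothly on $\Phi$. For positive $\Phi$ it is a global maximizer, by concavity. The value of $\Psi$ at this point is the required smooth function, and its second derivative is the maximum of (C1) over Hermitian $y$.

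Under the stated assumptions, only $y_{ab}=\overline{y_{ba}}$ is nonzero at the maximum. The maximum equals
$$
2|w|^2\Big(\frac{(r-\kappa)^2}{\kappa+\ell}-\kappa\Big),\qquad\kappa=\frac{\sinh(s\omega)}{\sinh((1+s)\omega)},\quad\ell=\frac{\sinh((1-s)\omega)}{\sinh(s\omega)}.
$$
Since $\kappa(\kappa+\ell)=\sinh^2\omega/\sinh^2((1+s)\omega)$, this is $2|w|^2(r-r_+)(r-r_-)/(\kappa+\ell)$. Finally, $r_-<0<r$. ∎

### 2. Proof of Theorem 3

*Proof of (a).* For $\alpha<1$, use Theorem 2(a) with $z=1$ and Theorem 2(b) with $z=\alpha$. At $\alpha=1$, both quantities equal $\sum_iH(\rho_{A_i})-H(\rho)$. For $1<\alpha<\infty$, use Theorem 2(c). Finally, $\widetilde D_\alpha(\rho\|\cdot)$ is lower semicontinuous and increases to $\widetilde D_\infty(\rho\|\cdot)$. By compactness, $\widetilde I_\alpha\to\widetilde I_\infty$, so $\widetilde I_\infty$ is additive too. ∎

*Proof of (b) and (c).* One-dimensional parties can be added freely, so it suffices to use at most $m$ parties. Put $s=1-\alpha$ in the Petz case and $s=(1-\alpha)/\alpha$ in the sandwiched case.

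**Case 1: $s>\frac12$.** This covers (b), and (c) for $\alpha<\frac23$. For a pure state $\rho=|\psi\rangle\langle\psi|$, the right side of (2.1) is $h_s(\rho)$. Suppose that $\psi$ is real. For states $\sigma_i$, the unit vectors $|x_i\rangle=\sum_{a,b}(\sigma_i^{1/2})_{ab}|a,b\rangle$ satisfy $\langle\psi\otimes\psi|\bigotimes_ix_i\rangle=\langle\psi|\bigotimes_i\sigma_i^{1/2}|\psi\rangle$. Pure states are unchanged by taking powers, so
$$
h_s(\rho\otimes\rho)\ge h_{1/2}(\rho)^2\qquad\text{for every }s>0.\tag{C2}
$$
Let $\psi$ be the antisymmetric state of three qutrits. Maximally mixed states give $h_{1/2}(\rho)\ge3^{-3/2}>\frac16$. Consider a maximizer for $h_s(\rho)$. If all $\sigma_i$ are pure, Hadamard's determinant inequality gives $h_s(\rho)\le\frac16$. Otherwise $h_s(\rho)\le h_{1/2}(\rho)\prod_i\|\sigma_i\|_\infty^{s-1/2}$, and the product is less than $1$. Either way $h_s(\rho)<h_{1/2}(\rho)$, so (C2) gives $h_s(\rho\otimes\rho)>h_s(\rho)^2$.

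It remains to treat the SRMI for $\alpha\in[\frac{k-1}k,\frac k{k+1})$ with $3\le k\le m$. Here $z=\alpha=1/(1+s)$ and $s\le\frac12$. Write $F=F_{s,z}$. For $V\ne0$, the state $\rho=V^\dagger V/\|V\|_2^2$ satisfies $e^{-s\widetilde I_\alpha(\rho)}=F(V)/\|V\|_2^2$. So we need a map $V$ on $k$ parties with $F(V\otimes V)>F(V)^2$. If $V$ has the form in Lemma 5, then so does $V\otimes V$, with the maps $T_x\otimes T_{x'}$.

**Case 2: $\frac{k-1}k<\alpha<\frac k{k+1}$.** Put $\theta=ks$, so that $\theta>1$ and $\theta z<1$. Take unit vectors with $|\langle\phi_0|\phi_1\rangle|^2=1-\delta$, and let $V=\sum_{x=0}^1|\phi_x\rangle\langle x|^{\otimes k}$. By Lemma 5 with $j=k$ and a trivial further party,
$$
f(\delta):=F(V)^z=\max_{0\le p\le1/2}(\lambda_+^z+\lambda_-^z),
$$
where $\lambda_+\ge\lambda_-$ are determined by
$$
\lambda_++\lambda_-=p^\theta+(1-p)^\theta,\qquad\lambda_+\lambda_-=\delta p^\theta(1-p)^\theta .
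$$
We have $\lambda_-=O(\delta p^\theta)$ uniformly, and $p^\theta+(1-p)^\theta<1$ for $0<p\le\frac12$. Since $f\ge1$, the maximizers tend to $0$ as $\delta\to0$. As $p,\delta\to0$,
$$
\lambda_+^z+\lambda_-^z=1-(1+o(1))\,\theta z\,p+(1+o(1))\,\delta^zp^{\theta z}.
$$
For $a,b>0$, the maximum of $-ap+b\delta^zp^{\theta z}$ over $p\ge0$ is $C(a,b)\delta^\beta$, where $\beta=z/(1-\theta z)$ and $C$ is positive and continuous. It is attained at $p$ of order $\delta^\beta$. Hence $f(\delta)=1+(C_0+o(1))\delta^\beta$ with $C_0>0$. Moreover, $\beta>1$ because $z(1+\theta)>2z>1$.

For $V\otimes V$, restrict the probability vector to the labels $00$ and $11$. The corresponding vectors have squared overlap $(1-\delta)^2$. For small $\delta$,
$$
F(V\otimes V)^z\ge f(2\delta-\delta^2)=1+(2^\beta C_0+o(1))\delta^\beta>f(\delta)^2=F(V)^{2z}.
$$

**Case 3: $\alpha=\frac{k-1}k$.** Now $(k-1)s=1$. Taylor expansion gives $r_+(\omega)=1-\frac s2\omega^2+O(\omega^4)$. Fix $\omega>0$ so small that $r:=1-\frac{3s}4\omega^2$ satisfies
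$$
0<r<r_+(\omega),\qquad r^2>r_+(2\omega).\tag{C3}
$$
Let $\lambda=\operatorname{diag}(\lambda_0,\lambda_1)=\operatorname{diag}(e^\omega,e^{-\omega})$. Choose real $u,v$ with
$$
u\lambda_1^{1/2+s}+v\lambda_0^{1/2+s}=1,\qquad u\lambda_0^{1/2-s}+v\lambda_1^{1/2-s}=r .
$$
This is possible because the determinant of the system is $\lambda_1-\lambda_0\ne0$. With $\xi=e^{2\pi i/3}$, $x\in\mathbb Z_3$ and small $\varepsilon>0$, define
$$
T_x=\lambda^{1/2}+\varepsilon(u\xi^xE_{01}+v\xi^{-x}E_{10}),\qquad V=\sum_x\langle x|^{\otimes(k-1)}\otimes T_x .
$$
Let $\mathcal T_x(Y)=T_xYT_x^\dagger$. By Lemma 5, $F(V)=\max_p\nu(\sum_xp_x\mathcal T_x)$. We have
$$
\mathcal T_x=\Phi_0+\varepsilon(\xi^x\Theta_++\xi^{-x}\Theta_-)+O(\varepsilon^2),
$$
where $\Theta_+(Y)=uE_{01}Y\lambda^{1/2}+v\lambda^{1/2}YE_{01}$ and $\Theta_-(Y)=\Theta_+(Y^\dagger)^\dagger$. By the choice of $u$ and $v$,
$$
\Theta_+(\lambda^s)=E_{01},\qquad\Theta_+^*(\lambda^{-s})=rE_{01},\tag{C4}
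$$
and the same holds for $\Theta_-$ with $E_{10}$.

*One copy.* Let $q\ne0$ be a real vector with $\sum_xq_x=0$. Then $w:=\sum_xq_x\xi^x\ne0$, and $\sum_xq_x\mathcal T_x=\varepsilon(w\Theta_++\bar w\Theta_-)+O(\varepsilon^2|w|)$. By Lemma 6 and (C4), the second derivative of $p\mapsto\nu(\sum_xp_x\mathcal T_x)$ in the direction $q$ is
$$
\varepsilon^2|w|^2\big(c(r,\omega)+O(\varepsilon)\big),
$$
uniformly in $p$. By (C3), this function is concave for small $\varepsilon$. It is also invariant under cyclic shifts of $p$, because $T_{x+1}=UT_xU^\dagger$ with $U=\operatorname{diag}(\xi,1)$. So the uniform distribution is optimal, and $F(V)=\nu(\mathcal T)$ with $\mathcal T=\frac13\sum_x\mathcal T_x$.

*Two copies.* For small real $t$, take $p_t(x,x')=\frac19(1+t\xi^{x+x'}+t\xi^{-x-x'})$. Then
$$
\sum_{x,x'}p_t(x,x')\,\mathcal T_x\otimes\mathcal T_{x'}=\mathcal T\otimes\mathcal T+t\varepsilon^2\big(\Theta_+\otimes\Theta_++\Theta_-\otimes\Theta_-+O(\varepsilon)\big).
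$$
Apply Lemma 6 to $\lambda\otimes\lambda$ with $a=00$ and $b=11$. By (C4), its parameters are $2\omega$, $r^2$ and $w=1$. The second derivative of $\nu$ at $t=0$ is therefore $\varepsilon^4(c(r^2,2\omega)+O(\varepsilon))$, which is positive for small $\varepsilon$ by (C3). So $t=0$ is not a maximum, and
$$
F(V\otimes V)>\nu(\mathcal T\otimes\mathcal T)\ge\nu(\mathcal T)^2=F(V)^2 .\qquad∎
$$

## Appendix D: Proof of Theorem 4

Let $\alpha\in[0,1)$, $0<z'<z$ and $\gamma=\frac1{2z'}-\frac1{2z}$. For states $\rho$ and $\sigma$,
$$
\rho^{\frac\alpha{2z'}}\sigma^{\frac{1-\alpha}{2z'}}=\rho^{\alpha\gamma}\big(\rho^{\frac\alpha{2z}}\sigma^{\frac{1-\alpha}{2z}}\big)\sigma^{(1-\alpha)\gamma}.
$$
The outer factors have (quasi-)norm $1$ for the exponents $1/(\alpha\gamma)$ and $1/((1-\alpha)\gamma)$, where $1/0=\infty$. Hölder's inequality gives
$$
\big\|\rho^{\frac\alpha{2z'}}\sigma^{\frac{1-\alpha}{2z'}}\big\|_{2z'}\le\big\|\rho^{\frac\alpha{2z}}\sigma^{\frac{1-\alpha}{2z}}\big\|_{2z},
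$$
that is, $D_{\alpha,z'}\ge\frac{z'}zD_{\alpha,z}$. By (T4), also $D_{\alpha,z}\ge D_{\alpha,z'}$. Whenever $z'\le z$ and $I_{\alpha,z}$ is additive, we therefore have
$$
I_{\alpha,z'}\Big(\bigotimes_j\rho_j\Big)\ge\frac{z'}z\sum_jI_{\alpha,z}(\rho_j)\ge\frac{z'}z\sum_jI_{\alpha,z'}(\rho_j).
$$
Theorem 2 allows $(z',z)=(1,2(1-\alpha))$ for (3.3) and $(z',z)=(\alpha,\min\{1,m(1-\alpha)\})$ for (3.4).

For optimality, let $s=1-\alpha$, and let $\rho=|\psi\rangle\langle\psi|$ be the antisymmetric state of $m$ systems of dimension $m$. Jensen's inequality and Hadamard's determinant inequality give
$$
\langle\psi|\Big(\bigotimes_i\sigma_i\Big)^s|\psi\rangle\le\langle\psi|\bigotimes_i\sigma_i|\psi\rangle^s\le(m!)^{-s},
$$
so $I_\alpha(\rho)\ge\log m!$. Maximally mixed states give $h_{1/2}(\rho)\ge m^{-m/2}$, so (C2) yields $I_\alpha(\rho\otimes\rho)\le(m\log m)/s$. Hence
$$
\frac{I_\alpha(\rho\otimes\rho)}{2I_\alpha(\rho)}\le\frac{m\log m}{2(1-\alpha)\log m!}\xrightarrow{m\to\infty}\frac1{2(1-\alpha)}.\qquad∎
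$$
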